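# Aggregated M-regression without a Bahadur Representation: Optimal Rates and Bootstrap under Complex Temporal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies simultaneous inference for time-varying M-regression when the loss may be non-convex or discontinuous, as in mode regression, maximum score estimation and $L^q$ regression with small $q$. Local estimators then converge at non-standard rates and have no linear expansion. We prove an exact identity that bounds the bias of an M-estimator by the amount by which it overfits. For non-stationary mixing data, it shows that the bias is at most the square of the rate of convergence, up to logarithms. As a consequence, the aggregated estimator of the cumulative regression function is asymptotically Gaussian, and a self-convolved bootstrap is consistent without knowledge of the rate. With a suitable bandwidth the estimator attains the minimax rate $n^{-1/(3-H)}$ up to logarithms, where $H\in[1/2,1]$ is the $L^2$ smoothness of the loss. For cube root estimators, almost $n^{2/5}$ windows can be aggregated, and this exponent is sharp. The last result is new even for independent data.

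*Keywords:* bias, cube root asymptotics, cumulative regression function, M-estimator, minimax rate, non-stationary time series.

## 1 Introduction

Time series in economics and climate science drift, break and contain outliers, and sometimes only the sign of an outcome is recorded. Regression for such data calls for coefficients that change with time, and often for losses that are not convex. We consider the model
$$
y_i=x_i^\top\beta_i+e_i,\qquad \beta_i=\beta(t_i),\quad t_i=i/n,\quad i=1,\dots,n, \tag{1}
$$
where $x_i\in\mathbb R^p$ and $e_i$ are non-stationary and may depend on each other. The coefficient $\beta_i$ minimizes $b\mapsto E\rho(y_i-x_i^\top b,v_i)$. Here $\rho$ is the loss and $v_i$ is an optional observed mark with finitely many values.

For convex losses, Liu and Zhou (2023) based inference on the cumulative regression function (CRF) $\Lambda(t)=\int_0^t\beta(u)\,du$. Their estimator adds up local M-estimates. Their self-convolved bootstrap multiplies second differences of local estimates by independent normal variables. Both steps are justified by a Bahadur representation, which makes each local estimate a weighted sum up to a small remainder.

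Several important losses admit no such representation. One is $\rho(u)=I(|u|>\varsigma)$, which gives mode regression (Chernoff, 1964; Lee, 1989). Another is $\rho(u)=|u|^q$ with $q<1/2$ (Lai and Lee, 2005). A third is $\rho(u,v)=I(uv<0)$, which gives the maximum score estimator (Manski, 1975); there $v_i=\pm1$ is the outcome and $y_i$ is the regressor whose coefficient is normalized to one. Under the first and third losses, an estimate from $m$ observations converges at rate $m^{-1/3}$ to a non-Gaussian limit (Kim and Pollard, 1990), and the ordinary bootstrap can fail (Abrevaya and Huang, 2005).

The procedure of Liu and Zhou is computed from the estimates alone, so it is natural to ask whether linearization is needed at all. The obstacle is bias. Suppose that each of $K$ local estimates has error of order $r$. Aggregation reduces the noise to $r/\sqrt K$ and leaves the bias unchanged. A limit theorem shows at best that the bias is $o(r)$, and the usual route to a better bound is the expansion that is now missing.

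We replace that expansion by an exact identity. Let $L$ be the sum of the losses in a window, $\hat b$ its global minimizer, and $\mathcal R$ the corresponding out-of-sample risk. For a bounded loss, Theorem 4 gives
$$
\big|E\,\nabla\mathcal R(\hat b)\big|\le M\,E\{\mathcal R(\hat b)-L(\hat b)\}, \tag{2}
$$
where $M$ bounds the location score of one observation. Neither convexity, continuity of the loss nor independence is required. Up to an error of order $mr^2$, the left side is comparable to $m$ times the bias. The right side measures overfitting and is also of order $mr^2$. Hence the bias is of order $r^2$, whatever $r$ is. A second use of the identity bounds the variance from below in every direction, so we never need the limit law of a local estimate.

These two bounds yield a Gaussian approximation for the estimated CRF and a consistent self-convolved bootstrap. The resulting rates, up to logarithms, are as follows.

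| Loss | Index $H$ | Local rate | Minimax rate for the CRF |
|---|---|---|---|
| Quantile, Huber, Tukey | $1$ | $m^{-1/2}$ | $n^{-1/2}$ |
| $L^q$, $0<q<1/2$ | $q+1/2$ | $m^{-1/(3-2q)}$ | $n^{-2/(5-2q)}$ |
| Mode, maximum score | $1/2$ | $m^{-1/3}$ | $n^{-2/5}$ |

The closest earlier work concerns i.i.d. data. Banerjee, Durot and Sen (2019) showed that averaging improves the rate of isotonic estimators. Shi, Lu and Song (2018) proved asymptotic normality for averages of general cube root M-estimators. Up to logarithms, their theory allows $n^{1/7}$ groups and gives the rate $n^{-5/14}$. For regression criteria, we raise the number of groups to $n^{2/5}$ and show that this exponent cannot be increased. The rate $n^{-2/5}$ was previously obtained by smoothing the loss (Horowitz, 1992, 1993; Chen et al., 2024). Smoothing can do better still for smoother densities, but it needs a bandwidth on the scale of the residuals.

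Inference for a single cube root estimator can be based on subsampling (Delgado, Rodríguez-Poo and Wolf, 2001) or on a bootstrap with an estimated Hessian (Cattaneo, Jansson and Nagasawa, 2020). Seo and Otsu (2018) treat stationary mixing data, and Chiang and Rafi (2026) treat multiway dependence. For regular estimators, see Mies (2023) on integrated parameters, Luo and Zhou (2026) on the self-convolved bootstrap for sieves, and Franguridi, Gafarov and Wüthrich (2020) and Chiang and Wu (2026) on the bias of quantile regression. To our knowledge, no simultaneous inference was available for non-regular M-regression with non-stationary time series.

The identity combines two known devices. One is the replace-one argument of learning theory (Bousquet and Elisseeff, 2002). The other obtains moments of a maximizer by differentiating the expected maximum, as Janson (2013) and Pimentel (2014) do for processes with parabolic drift. We have not seen the combination, or inequality (2), elsewhere.

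Section 2 introduces the estimator and establishes its Gaussian approximation and optimality. Section 3 presents the bootstrap, and Section 4 applies it to hypothesis tests. Section 5 contains the assumptions, the identity and the local theory. All proofs are in the appendices.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the maximum norm, and $\|g\|=\sup_{t\in[0,1]}|g(t)|$. The Prokhorov distance associated with $\|\cdot\|$ is $d_P$. Put $\ell=\lceil\log^2n\rceil$ and $\rho_i=\rho(\cdot,v_i)$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The positive constants $C,c,\epsilon$ may change from line to line. All bounds hold for large $n$, uniformly over the models satisfying the assumptions.

### 2.1 Loss functions and non-stationary time series models

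**Definition 1.** A loss has *index* $H\in[1/2,1]$ if, for each value of the mark, it is lower semicontinuous, its total variation on unit intervals is uniformly bounded, and for some $a_0>0$ and all small $u>0$,
$$
\sup_z\int_z^{z+1}\{\rho(e+u)-\rho(e)\}^2de\le Cu^{2H},\qquad
\inf_{a\in\mathbb R}\int_{-a_0}^{a_0}\{\rho(e+u)-\rho(e)-a\}^2de\ge cu^{2H}. \tag{3}
$$

Every Lipschitz loss that is not affine has index $1$, whether or not it is convex. A lower semicontinuous loss made of finitely many Lipschitz pieces, with at least one jump, has index $1/2$. The loss $|u|^q$ has index $\min(q+1/2,1)$ for $q\in(0,1]\setminus\{1/2\}$. Throughout, $\rho$ has index $H$.

The data are geometrically mixing, and each error has a smooth density given the rest of the sample. Their law may change at every time point, provided the Hessians of the expected losses have bounded quadratic variation in time. This allows both gradual change and breaks, in the spirit of Zhou (2013). The function $\beta$ is Hölder continuous of order $\gamma\in(1/2,1]$, and $\|\beta\|\le M_0$ for a known $M_0>0$. The precise conditions are (A1)–(A5) of Section 5.1.

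### 2.2 Aggregated local estimation of the CRF

Let $K\asymp n^\kappa$ be an integer, with $0<\kappa<1$, so that $1/K$ is the bandwidth. Let the window $W_k$ consist of the last $m=\lfloor n/K\rfloor-\ell$ indices $i$ for which $t_i$ lies in the cell $((k-1)/K,k/K]$. With $\Theta=\{b:|b|\le M_0+1\}$, define
$$
\hat\beta_k\in\mathop{\rm argmin}_{b\in\Theta}\sum_{i\in W_k}\rho_i(y_i-x_i^\top b),\qquad
\hat\Lambda(k/K)=\frac1K\sum_{j\le k}\hat\beta_j, \tag{4}
$$
and interpolate $\hat\Lambda$ linearly from $\hat\Lambda(0)=0$. Ties may be broken by any Borel rule based on the data in the window. Set
$$
r=m^{-1/(4-2H)},\qquad \sigma_n=\frac r{\sqrt K},\qquad
\kappa_*=\frac1{1+\gamma(4-2H)},\qquad \kappa^*=\frac1{3-H}.
$$
Since $\gamma>1/2$, we have $\kappa_*<\kappa^*$.

Let $V_k=\mathrm{Cov}(\hat\beta_k)/r^2$. Let $\mathbf U_n$ be the polygonal Gaussian process that starts at zero and has independent $N(0,V_k/K)$ increments over the cells.

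**Theorem 1.** *Suppose (A1)–(A5) hold.*

*(i) If $\kappa_*<\kappa<\kappa^*$, the eigenvalues of every $V_k$ lie in $[c\ell^{-12},C\ell^2]$, and*
$$
d_P\big((\hat\Lambda-\Lambda)/\sigma_n,\ \mathbf U_n\big)\le Cn^{-\epsilon}.
$$

*(ii) If $\kappa=\kappa^*$, then $\|\hat\Lambda-\Lambda\|\le C\ell^3n^{-1/(3-H)}$ w.o.p.*

The next theorem shows that this rate is optimal, and that for non-regular losses the upper limit $\kappa^*$ is sharp. Let $\mathcal P(C_0)$ be the class of models satisfying (A1)–(A5) with constant $C_0$.

**Theorem 2.** *Suppose $\mathcal P(C_0)$ contains an i.i.d. model with $\beta\equiv0$ in which the density $f_i$ of (A2) is that of $e_i$ given $(x_i,v_i)$. Then the following hold for some $C_1$.*

*(i) Every estimator $\tilde\Lambda$ satisfies*
$$
\sup_{\mathcal P(C_1)}P\big(|\tilde\Lambda(1)-\Lambda(1)|\ge cn^{-1/(3-H)}\big)\ge1/4.
$$

*(ii) If $H<1$ and $\kappa\ge\kappa_*$, then $\sup_{\mathcal P(C_1)}|E\hat\Lambda(1)-\Lambda(1)|\ge\ell^{-C}r^2$. For $\kappa>\kappa^*$ this exceeds the standard deviation of $\hat\Lambda(1)$ by a power of $n$.*

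*Both suprema may be restricted to i.i.d. models with constant $\beta$.*

Thus time variation and serial dependence cost at most a logarithmic factor in the rate.

**Remark 1.** The lower limit $\kappa_*$ is used only to control the variation of $\beta$ over neighbouring cells. For constant $\beta$, Theorems 1(i) and 3 hold for all $0<\kappa<\kappa^*$. With $H=1/2$, this gives the result on averaged cube root estimators stated in the introduction.

## 3 The Self-convolved Bootstrap

The law of $\sigma_n\mathbf U_n$ depends on $H$ and on the covariances of non-Gaussian local estimates. Neither has to be supplied. Let $R_1,\dots,R_K$ be i.i.d. standard normal variables independent of the data. Put $\Delta_1=\Delta_K=0$ and
$$
\Delta_k=\frac{\hat\beta_{k+1}+\hat\beta_{k-1}-2\hat\beta_k}{\sqrt6}\quad(1<k<K),\qquad
\Phi(k/K)=\frac1K\sum_{j\le k}\Delta_jR_j, \tag{5}
$$
and interpolate $\Phi$ linearly from $\Phi(0)=0$.

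This is the construction of Liu and Zhou (2023), applied to disjoint windows. With overlapping windows, the normalizing constant depends on the correlations of overlapping estimates, which they compute from the linear representation. With disjoint windows it is $1+4+1=6$ for every estimator.

**Theorem 3.** *Suppose (A1)–(A5) hold and $\kappa_*<\kappa<\kappa^*$. Then w.o.p. the conditional law of $\Phi/\sigma_n$ given the data is within $Cn^{-\epsilon}$ of the law of $\mathbf U_n$ in the distance $d_P$.*

**Remark 2.** If $\beta$ is Lipschitz, any $\kappa\in(1/3,2/5)$ is admissible for every $H\in[1/2,1]$. One algorithm with one bandwidth then covers all the losses above. It estimates no density, Hessian, long-run covariance or rate.

## 4 Applications to Hypothesis Testing

Let $\mathbf C$ be a fixed matrix with $p$ columns and full row rank, and write $\|g\|_K=\max_{k\le K}|g(k/K)|_\infty$. We consider the three kinds of test used by Liu and Zhou (2023).

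- The *Exact Function Test* of $\mathbf C\Lambda=F$, for a given $F$, uses $T(g)=\|\mathbf Cg-F\|_K$.
- The *Lack-of-fit Test* that $\mathbf C\beta$ is a polynomial of degree at most $d$ uses $T(g)=\|\mathbf C(g-\Pi g)\|_K$. Here $\Pi g$ is the polynomial of degree at most $d+1$ that interpolates $g$ at $0,1/(d+1),\dots,1$.
- The *Qualitative Test* of $\mathbf C\Lambda\in\mathcal N_0$ uses $T(g)=\inf_{F\in\mathcal N_0}\|\mathbf Cg-F\|_K$. For example, convex $F$ correspond to non-decreasing coefficients.

**Algorithm 1.**

1. Compute $\hat\beta_1,\dots,\hat\beta_K$ and $\hat\Lambda$ from (4).
2. Generate $\Phi$ from (5). Put $T^*=\|\mathbf C(\Phi-\Pi\Phi)\|_K$ for the Lack-of-fit Test and $T^*=\|\mathbf C\Phi\|_K$ otherwise.
3. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $T^*$. Reject if $T(\hat\Lambda)>\hat q$.

**Proposition 1.** *Under the conditions of Theorem 3 and the null hypothesis, the Exact Function and Lack-of-fit Tests reject with probability $\alpha+O(n^{-\epsilon})$. The Qualitative Test rejects with probability at most $\alpha+O(n^{-\epsilon})$.*

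**Proposition 2.** *Under the conditions of Theorem 3, each test rejects w.o.p. if $T(\Lambda)\ge\ell^3\sigma_n$.*

As $\kappa$ approaches $\kappa^*$, the exponent of $\sigma_n$ approaches the minimax exponent of Theorem 2.

## 5 Assumptions and Auxiliary Theoretical Results

### 5.1 Model assumptions

The following hold for all $n$ and all $i\le n$, with one constant $C_0$.

**(A1)** $|x_i|\le C_0$, $E\rho_i(e_i)^2\le C_0$, $\|\beta\|\le M_0$ and $|\beta(t)-\beta(t')|\le C_0|t-t'|^\gamma$.

**(A2)** There is a $\sigma$-field $\mathcal H_i$ for which all covariates, all marks and all $e_j$ with $j\ne i$ are measurable, and given which $e_i$ has an absolutely continuous density $f_i$. Put
$$
\zeta_i=-\frac{f_i'(e_i)}{f_i(e_i)},\qquad Q_i(u)=\int\rho_i(e-u)f_i(e)\,de .
$$
Then $E\exp(|\zeta_i|/C_0)\le C_0$. Almost surely, $\|f_i'\|_{L^1}+\|f_i'\|_{L^\infty}\le C_0$ and the first three derivatives of $Q_i$ are bounded by $C_0$.

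**(A3)** The array $Z_i=(x_i,v_i,e_i,f_i)$ is absolutely regular, with mixing coefficient at lag $k$ at most $C_0e^{-k/C_0}$.

**(A4)** The risk $\mathcal M_i(\theta)=E\rho_i(e_i-x_i^\top\theta)$ satisfies $\mathcal M_i(\theta)-\mathcal M_i(0)\ge\min(|\theta|^2,1)/C_0$. The matrices $\Sigma_i=\nabla^2\mathcal M_i(0)$ satisfy $\sum_j|\Sigma_{i_{j+1}}-\Sigma_{i_j}|^2\le C_0$ for every increasing sequence of indices.

**(A5)** With $\iota_i=\inf_{|e|\le a_0+2}f_i(e)^2$, the smallest eigenvalue of $E(\iota_ix_ix_i^\top)$ is at least $1/C_0$.

Condition (A2) puts the smoothness on the error density instead of the loss. The bound on $Q_i$ holds if $f_i$ is twice continuously differentiable and $\sum_{z\in\mathbb Z}\sup_{[z,z+1]}|f_i^{(j)}|\le C$ for $j\le2$. Condition (A4) identifies $\beta$. Its second part allows piecewise Lipschitz Hessians with unknown break points. Condition (A5) ensures that the errors visit the region where the loss attains its index.

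Two examples satisfy (A2), (A3) and (A5). In both, the $\varepsilon_i$ are i.i.d. normal or logistic, the scales $\varsigma_i$ are bounded above and away from zero, and $E x_ix_i^\top$ is uniformly positive definite.

- Let $e_i=\mu_i+\varsigma_i\varepsilon_i$, where $(x_i,\mu_i,\varsigma_i)$ is any tight, geometrically absolutely regular array independent of the $\varepsilon_i$. Include this array in $\mathcal H_i$. Then $f_i$ is a shifted and scaled innovation density.
- Let $e_i$ be a bounded deterministic shift of $u_i=a_iu_{i-1}+\varsigma_i\varepsilon_i$, with deterministic $a_i,\varsigma_i$ and $\sup|a_i|<1$. Let the covariates be independent of the errors and geometrically absolutely regular. Then $f_i$ is proportional to a product of two innovation densities and depends only on $u_{i-1}$ and $u_{i+1}$.

These assumptions do not contain those of Liu and Zhou (2023), who use physical dependence measures and allow unbounded covariates and losses of quadratic growth. We also make no claim about their overlapping-window bootstrap for non-regular losses.

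### 5.2 An exact identity for the bias

Fix a window $W$. Sums over $i$ run over $W$. Define
$$
L_i(b)=\rho_i(y_i-x_i^\top b),\qquad L=\sum_iL_i,\qquad
\mathcal R(b)=\sum_iQ_i\big(x_i^\top(b-\beta_i)\big).
$$
The $i$th term of $\mathcal R(b)$ is $E\{L_i(b)\mid\mathcal H_i\}$.

**Theorem 4.** *Suppose (A1) and (A2) hold. Let $\pi$ be a non-random affine function, let $\hat b$ be a Borel minimizer of $L+\pi$ over a set $\Theta'$, and let $\mathcal V$ be the minimum. Assume either that $\Theta'$ is compact, or that $\Theta'=\mathbb R^p$, $\pi=0$ and $\rho$ is bounded. Then there are random variables $B_i\ge0$ with the following properties.*

*(i) $\sum_iEB_i=E\{\mathcal R(\hat b)-L(\hat b)\}$.*

*(ii) Let $D_i$ be square integrable and $\sigma(\mathcal H_i,e_i)$-measurable, with $E(D_i\mid\mathcal H_i)=0$. Put $J_i(b)=E\{D_iL_i(b)\mid\mathcal H_i\}$. Then*
$$
E\Big(\mathcal V\sum_iD_i\Big)=E\sum_iJ_i(\hat b)-\sum_iE(D_iB_i). \tag{6}
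$$
*For $D_i=x_i\zeta_i$ we have $\sum_iJ_i=-\nabla\mathcal R$.*

*(iii) In the case $\Theta'=\mathbb R^p$,*
$$
E\nabla\mathcal R(\hat b)=-\sum_iE(x_i\zeta_iB_i).
$$
*In particular, (2) holds if $|x_i\zeta_i|\le M$.*

The next theorem takes the place of the Bahadur representation. Put $\beta_k^*=(\sum_{i\in W_k}\Sigma_i)^{-1}\sum_{i\in W_k}\Sigma_i\beta_i$.

**Theorem 5.** *Suppose (A1)–(A5) hold and $\kappa\ge\kappa_*$. Uniformly in $k$,*

*(i) $|\hat\beta_k-\beta_k^*|\le C\ell r$ w.o.p.;*

*(ii) $|E\hat\beta_k-\beta_k^*|\le C\ell^3r^2$;*

*(iii) $\mathrm{Var}(\mathbf c^\top\hat\beta_k)\ge c\ell^{-12}r^2$ for every unit vector $\mathbf c$.*

## Appendix A. Outline of Proofs

The minimum of a regression criterion does not change when $x_i^\top\mathbf a$ is added to every response. It is therefore uncorrelated with the location score. Computing this zero covariance by resampling one error at a time gives Theorem 4.

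Elementary concentration bounds the overfitting term, which gives Theorem 5(ii). We prove that bound for criteria with a small linear tilt as well. For Theorem 5(iii), we construct a statistic of size about $1/r$ whose covariance with the estimator is of order one. Theorems 1 and 3 then reduce to statements about independent vectors. The function used to construct the statistic also supplies the alternative in Theorem 2.

## Appendix B. Proofs

We use three published results.

- *Blocking* (Yu, 1994). Under (A3), consider functions of at most $n$ blocks of indices that are separated by lags of at least $\ell$. Their joint law is within $nC_0e^{-\ell/C_0}$, in total variation, of the product of their marginal laws.
- *Yurinskii's coupling* (Pollard, 2002, Chapter 10). Let $\xi_k$ be independent centred vectors in $\mathbb R^d$, let $\delta>0$, and put $B=d\delta^{-3}\sum E|\xi_k|^3$. Then $\sum\xi_k$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|)$.
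- *Nazarov's inequality* (Chernozhukov, Chetverikov and Kato, 2017). Suppose $N$ centred jointly Gaussian variables have standard deviations at least $\sigma$. Then their maximum falls in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log N}+2)/\sigma$.

### B.1 The identity

Let $y$ and $X$ be the response vector and design matrix of the window, and put $S=\sum_ix_i\zeta_i$.

**Lemma 1.** *Let $\mathbf a\in\mathbb R^p$. Let $F$ be a Borel function of the responses, covariates and marks such that $\sup_{0\le t\le1}|F(y+tX\mathbf a)|$ is bounded by a square integrable variable. Then*
$$
EF(y+X\mathbf a)-EF(y)=\int_0^1E\{F(y+tX\mathbf a)\,\mathbf a^\top S\}\,dt .
$$

*Proof.* Let $F$ be smooth with compact support. The derivative of $EF(y+tX\mathbf a)$ is $\sum_iE\{x_i^\top\mathbf a\,\partial_iF(y+tX\mathbf a)\}$. Given $\mathcal H_i$, integration by parts in $e_i$ replaces $\partial_iF$ by $\zeta_iF$. This proves the formula for such $F$.

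Both sides are integrals of $F$ against finite signed measures, so the formula holds for all bounded Borel $F$. Truncation and dominated convergence give the general case. ∎

**Proof of Theorem 4.** Draw $e_i'$ from $f_i$, conditionally independently of $e_i$ given $\mathcal H_i$. Let $\hat b^{(i)}$ be the estimator computed with $e_i'$ in place of $e_i$. Given $\mathcal H_i$, it is independent of $e_i$ and has the same law as $\hat b$. Using the original criterion, define
$$
B_i=(L+\pi)(\hat b^{(i)})-\mathcal V\ge0 .
$$
The random function $G_i=\sum_{j\ne i}L_j+\pi$ is $\mathcal H_i$-measurable, and
$$
\mathcal V=G_i(\hat b^{(i)})+L_i(\hat b^{(i)})-B_i. \tag{7}
$$
All terms are square integrable, because $|L_j(b)|\le|\rho_j(e_j)|+C$ on $\Theta'$.

We have $EG_i(\hat b^{(i)})=EG_i(\hat b)=E\mathcal V-EL_i(\hat b)$ and $EL_i(\hat b^{(i)})=EQ_i(x_i^\top(\hat b-\beta_i))$. Taking expectations in (7) and summing over $i$ gives (i).

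Next multiply (7) by $D_i$ and condition on $(\mathcal H_i,e_i')$. The first term on the right has mean zero. The second has mean $EJ_i(\hat b^{(i)})=EJ_i(\hat b)$. This proves (6).

By Fubini's theorem,
$$
Q_i(u)-Q_i(0)=\int_0^u\int\rho_i(e-t)f_i'(e)\,de\,dt.
$$
The inner integral is continuous in $t$ by dominated convergence, since $\rho_i$ has only countably many discontinuities. Hence $Q_i'(u)=-E\{\zeta_i\rho_i(e_i-u)\mid\mathcal H_i\}$, which proves the last claim of (ii).

If $\Theta'=\mathbb R^p$, then $\mathcal V(y+X\mathbf a)=\mathcal V(y)$ for all $\mathbf a$. Lemma 1 gives $E(\mathcal VS)=0$, and (iii) follows from (ii). ∎

### B.2 The local estimators

Fix $W=W_k$ and write $\beta_0=\beta(k/K)$, $\beta^*=\beta_k^*$, $\bar\Sigma=m^{-1}\sum_i\Sigma_i$ and $s=mr^2$. The definition of $r$ and the condition $\kappa\ge\kappa_*$ give
$$
s=\sqrt m\,r^H\ge\sqrt m\,r\ge1,\qquad |\beta_i-\beta_0|\le CK^{-\gamma}\le Cr. \tag{8}
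$$
By (A2) and (A4), $E\{x_iQ_i'(0)\}=0$, and $\Sigma_i=E\{x_ix_i^\top Q_i''(0)\}$ has eigenvalues in $[c,C]$. Also,
$$
\sum_{z\in\mathbb Z}\sup_{[z,z+1]}f_i\le1+\|f_i'\|_{L^1}\le C. \tag{9}
$$

**Lemma 2.** *Let $A_i$ be a function of $Z_i$ with $|A_i|\le M$ and $EA_i^2\le\sigma^2$. Then w.o.p.*
$$
\Big|\sum_i(A_i-EA_i)\Big|\le C(\ell\sqrt m\,\sigma+\ell^2M).
$$

*Proof.* Split $W$ into its $\ell$ residue classes modulo $\ell$. By blocking, the terms in one class may be treated as independent. Bernstein's inequality bounds their centred sum by $C(\sqrt m\,\sigma+\ell M)$ with probability at least $1-2e^{-\ell}$. Add these bounds over the classes. ∎

**Lemma 3.** *On an event $\Omega_0$ of overwhelming probability, the following hold for all $|b|\le M_0+2$ and $|\lambda|\le mr$.*

*(a) $|L(b)-L(\beta_0)-E\{L(b)-L(\beta_0)\}|\le C(\ell\sqrt m\,|b-\beta_0|^H+\ell^2)$.*

*(b) The sums of $x_iQ_i'(0)$, of $x_ix_i^\top Q_i''(0)$ and of $\iota_ix_ix_i^\top$ are within $C\ell\sqrt m$ of their means.*

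*(c) If $L(b)-\lambda^\top(b-\beta_0)\le L(\beta_0)$, then $|b-\beta_0|\le C\ell r$ and $|L(b)-L(\beta_0)|\le C\ell^2s$.*

*Proof.* The difference $L_i(b)-L_i(\beta_0)$ is bounded. By (3) and (9), its second moment is at most $C|b-\beta_0|^{2H}$. Lemma 2 and a union bound give (a) on a grid of mesh $1/n$.

On the grid cube at $b$, the oscillation of $L_i$ is at most the variation $A_i$ of $\rho_i$ over an interval of length $C/n$ centred at $y_i-x_i^\top b$. We have $0\le A_i\le C$, and (9) gives $EA_i\le C/n$. By Lemma 2, w.o.p. $\sum_iA_i\le C\ell^2$ at every grid point. This proves (a). Part (b) follows directly from Lemma 2.

For (c), write $|b-\beta_0|=tr$. By (A2), (A4) and (8), $E\{L(b)-L(\beta_0)\}$ lies between $(ct^2-C)s$ and $C(t^2+1)s$. If $t\ge1$, the hypothesis and (a) give $ct^2s\le C(\ell t+\ell^2)s$. Hence $t\le C\ell$, and the second bound follows from (a). ∎

**Lemma 4.** *For each mark and all small $w>0$, there is a smooth $\varphi$ supported in $[-a_0-2,a_0+2]$ with*
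$$
\int\varphi=0,\qquad \|\varphi\|_{L^2}\le Cw^{1-H},\qquad \|\varphi^{(j)}\|_{L^\infty}\le Cw^{1/2-H-j}\quad(j=0,1),
$$
*such that $g(u)=\int\rho(e-u)\varphi(e)\,de$ satisfies*
$$
g'(0)=1,\qquad |g|\le C,\qquad |g^{(j)}|\le Cw^{1-j}\quad(j=1,2,3).
$$

*Proof.* Let $k_w=w^{-1}k(\cdot/w)$, where $k$ is a smooth symmetric density supported in $[-1,1]$. Put $\rho_w=\rho*k_w$. By (3) and Minkowski's inequality, on every unit interval
$$
\|\rho-\rho_w\|_{L^2}\le Cw^H,\qquad \|\rho_w^{(j)}\|_{L^2}\le Cw^{H-j}\quad(j=1,2,3). \tag{10}
$$
Let $\mathcal J=[-a_0-1,a_0+1]$. Let $\mu$ be the average of $\rho_w'$ over $\mathcal J$, and put $N_w=\|\rho_w'-\mu\|_{L^2(\mathcal J)}$. The lower bound in (3), with $a=u\mu$, gives
$$
cu^H\le Cw^H+uN_w .
$$
Taking $u$ to be a large fixed multiple of $w$ yields $N_w\ge cw^{H-1}$.

Put $\varphi_0=-N_w^{-2}(\rho_w'-\mu)I_{\mathcal J}$ and $\varphi=\varphi_0*k_w$. Then $\int\varphi_0=0$ and $\|\varphi_0\|_{L^2}\le Cw^{1-H}$, so Young's inequality gives the claims about $\varphi$.

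Since $g(u)=\int\rho_w(e-u)\varphi_0(e)\,de$, we have $g'(0)=-\int\rho_w'\varphi_0=1$. The bounds on $g^{(j)}$ follow from (10) and the Cauchy–Schwarz inequality. Finally, $|g|\le C$ because $\int\varphi=0$, $\|\varphi\|_{L^1}\le C$, and $\rho$ has bounded oscillation on intervals of fixed length. ∎

**Proof of Theorem 5.** For $|\lambda|\le mr$, let $\hat b_\lambda$ be a Borel minimizer of $L(b)-\lambda^\top(b-\beta_0)$ over $\Theta$, with $\hat b_0=\hat\beta_k$. Let $\mathcal V_\lambda$ be the minimum and $B_i^\lambda$ the variables of Theorem 4.

On $\Omega_0$ we have $|\hat b_\lambda-\beta_0|\le C\ell r$. Together with (8), this proves (i). The remainders below have second moments bounded by a power of $n$, so the complement of $\Omega_0$ contributes negligibly to their expectations.

*Step 1: overfitting.* On $\Omega_0$, Lemma 3(b) and (8) give $|\nabla\mathcal R(b)|\le C\ell mr$ whenever $|b-\beta_0|\le C\ell r$. Hence $|\mathcal R(\hat b_\lambda)-\mathcal R(\beta_0)|\le C\ell^2s$. Since $E\mathcal R(\beta_0)=EL(\beta_0)$, Theorem 4(i) and Lemma 3(c) imply
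$$
\sum_iEB_i^\lambda\le C\ell^2s. \tag{11}
$$

*Step 2: bias.* Let $|\mathbf a|\le1/2$. Then $\mathcal V_\lambda(y+X\mathbf a)+\lambda^\top\mathbf a$ is the minimum of the original tilted criterion over $\Theta-\mathbf a$. This set contains the ball of radius $1/2$ about $\beta_0$. By Lemma 3(c), on $\Omega_0$,
$$
\mathcal V_\lambda(y+X\mathbf a)=\mathcal V_\lambda(y)-\lambda^\top\mathbf a .
$$
Off $\Omega_0$, the two sides differ by at most $Cm$. Lemma 1 and $ES=0$ show that $E(\mathcal V_\lambda S)+\lambda$ is negligible.

Apply (6) with $D_i=x_i\zeta_i$. We have $0\le B_i^\lambda\le Cm$, and $E\{|\zeta_i|I(|\zeta_i|>\ell)\}$ is negligible. Therefore (11) gives
$$
E\nabla\mathcal R(\hat b_\lambda)=\lambda+O(\ell^3s). \tag{12}
$$
On the other hand, Taylor's formula gives, on $\Omega_0$,
$$
\nabla\mathcal R(\hat b_\lambda)=\sum_ix_iQ_i'(0)+\sum_ix_ix_i^\top Q_i''(0)(\beta_0-\beta_i)+\Big\{\sum_ix_ix_i^\top Q_i''(0)\Big\}(\hat b_\lambda-\beta_0)+O(\ell^2s).
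$$
The first two sums have means $0$ and $m\bar\Sigma(\beta_0-\beta^*)$. Replacing the matrix in braces by $m\bar\Sigma$ costs $O(\ell^2\sqrt m\,r)=O(\ell^2s)$. Comparing with (12), we obtain
$$
E\hat b_\lambda=\beta^*+\bar\Sigma^{-1}\lambda/m+O(\ell^3r^2). \tag{13}
$$
The case $\lambda=0$ is (ii).

*Step 3: variance.* Let $\Gamma=m^{-1}\sum_iE(\iota_ix_ix_i^\top)$ and $\mathbf h=\Gamma^{-1}\bar\Sigma\mathbf c$, so that $|\mathbf h|\le C$ by (A5). Take
$$
w=\ell^{10}r,\qquad \tau=\ell^{-7}mr,\qquad \lambda=\tau\mathbf c .
$$
Let $\varphi_i$ and $g_i$ be the functions of Lemma 4 for the mark $v_i$, and define
$$
D_i=(\mathbf h^\top x_i)\,\iota_i\,\frac{\varphi_i(e_i)}{f_i(e_i)},\qquad \xi=\sum_iD_i .
$$
On the support of $\varphi_i$ we have $\iota_i\le f_i^2\le Cf_i$. Thus $E(D_i\mid\mathcal H_i)=0$, $|D_i|\le Cw^{1/2-H}$ and $ED_i^2\le Cw^{2-2H}$. Since $\sqrt m\,r^{1-H}=1/r$ and $H\ge1/2$, Lemma 2 gives
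$$
|\xi|\le C\ell\sqrt m\,w^{1-H}\le C\ell^6/r\quad\text{w.o.p.} \tag{14}
$$

For these $D_i$ we have $J_i(b)=(\mathbf h^\top x_i)\iota_ig_i(x_i^\top(b-\beta_i))$, and $|g_i'(u)-1|\le C|u|/w$. By Lemma 3(b), on $\Omega_0$,
$$
\sum_i\{J_i(\hat b_\lambda)-J_i(\hat b_0)\}=m\,\mathbf h^\top\Gamma(\hat b_\lambda-\hat b_0)+O(\ell^2s/w).
$$
By (13), the first term on the right has mean $\tau+O(\ell^3s)$. By (11), the last sum in (6) is $O(w^{-1/2}\ell^2s)$ for both tilts. Subtracting the two instances of (6) gives
$$
E\{\xi(\mathcal V_\lambda-\mathcal V_0)\}=\tau+O(\ell^2s/w)=\tau\{1+O(1/\ell)\}. \tag{15}
$$

Put $z_\lambda=\mathbf c^\top(\hat b_\lambda-\beta_0)$. Evaluating each criterion at the minimizer of the other yields
$$
z_0\le(\mathcal V_0-\mathcal V_\lambda)/\tau\le z_\lambda .
$$
By (13), $E(z_\lambda-z_0)\le C\ell^{-7}r$. Hence the middle term is within $C\ell^{-7}r$ of $z_0$ in $L^1$. Combining this with (14), (15) and $E\xi=0$, we get
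$$
1-O(1/\ell)\le C\ell^6r^{-1}\big(E|z_0-Ez_0|+C\ell^{-7}r\big).
$$
Thus $E|z_0-Ez_0|\ge c\ell^{-6}r$, which proves (iii). ∎

### B.3 Gaussian approximation and the bootstrap

The windows are separated by at least $\ell$ indices, and all our statistics depend on the data only through $(\hat\beta_k)$. By blocking, we may assume that the $\hat\beta_k$ are independent.

Put $Y_k=(\hat\beta_k-E\hat\beta_k)/r$. By Theorem 5, $|Y_k|\le C\ell$ w.o.p., while $|Y_k|\le C/r$ always. Truncation at $C\ell$ therefore changes moments negligibly, and Hoeffding's inequality applies.

**Proof of Theorem 1.** The eigenvalue bounds follow from Theorem 5.

We first bound the bias. Let $\bar\beta_k$ be the average of $\beta_i$ over $W_k$, and let $o_k=\max_{i,j\in W_k}|\Sigma_i-\Sigma_j|$. Since
$$
\beta_k^*-\bar\beta_k=\bar\Sigma^{-1}m^{-1}\sum_i(\Sigma_i-\bar\Sigma)(\beta_i-\bar\beta_k),
$$
we have $|\beta_k^*-\bar\beta_k|\le Co_kK^{-\gamma}$. By (A4), $K^{-1}\sum_ko_k\le CK^{-1/2}$.

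The average of $\beta$ over the $k$th cell differs from $\bar\beta_k$ by at most $C(n^{-\gamma}+K^{-\gamma}\ell/m)$. This is $O(K^{-\gamma-1/2})$, because $\gamma>1/2$ and $\kappa\le1/2$. Linear interpolation adds $O(K^{-1-\gamma})$. With Theorem 5(ii),
$$
\|E\hat\Lambda-\Lambda\|/\sigma_n\le C\big(\ell^3r\sqrt K+K^{-\gamma}/r\big). \tag{16}
$$

The process $(\hat\Lambda-E\hat\Lambda)/\sigma_n$ is the polygonal partial sum process of the $Y_k/\sqrt K$. Its supremum norm is at most $C\ell^2$ w.o.p. If $\kappa=\kappa^*$, then $r\sqrt K\asymp1$ and $\sigma_n\asymp n^{-1/(3-H)}$, which proves (ii).

If $\kappa_*<\kappa<\kappa^*$, the right side of (16) is $O(n^{-\epsilon})$. Split the cells into $N=\lfloor K^{1/10}\rfloor$ runs of nearly equal length. Stack the partial sums at the ends of the runs into one vector in $\mathbb R^{Np}$. This vector is a sum of $K$ independent terms whose third absolute moments add up to at most $CN^{3/2}\ell^3K^{-1/2}$.

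Apply Yurinskii's coupling with $\delta=N^{-1/2}$, so that $B\le C\ell^3K^{-1/10}$. It couples the stacked vector with the corresponding values of $\mathbf U_n$. Within the runs, both processes oscillate by at most $C\ell^2N^{-1/2}$ w.o.p. This proves (i). ∎

**Proof of Theorem 3.** By Theorem 5,
$$
|E\Delta_k|/r\le C(K^{-\gamma}/r+\ell^3r)=O(n^{-\epsilon}).
$$
For $1<k<K$, independence gives $\mathrm{Cov}(\Delta_k/r)=(V_{k-1}+4V_k+V_{k+1})/6$. The partial sums of these matrices differ from those of the $V_k$ by $O(\ell^2)$. Apply Hoeffding's inequality to each residue class of indices modulo $3$. For some $\epsilon_1\in(0,\kappa)$, w.o.p.,
$$
\max_k\frac1K\Big|\sum_{j\le k}\big(\Delta_j\Delta_j^\top/r^2-V_j\big)\Big|\le n^{-\epsilon_1},\qquad \max_k|\Delta_k|\le C\ell r. \tag{17}
$$

Fix data satisfying (17), and split the cells into $N=\lfloor n^{\epsilon_1/4}\rfloor$ runs of nearly equal length. Both $\Phi/\sigma_n$ and $\mathbf U_n$ have independent Gaussian increments over the runs. On each run their covariances $A$ and $A'$ satisfy $|A-A'|\le2n^{-\epsilon_1}$.

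Generate the two increments from the same standard normal vector. Since $|A^{1/2}-A'^{1/2}|\le|A-A'|^{1/2}$, the processes differ at the ends of the runs by at most $CN\ell n^{-\epsilon_1/2}$ w.o.p. Within the runs, both oscillate by at most $C\ell^2N^{-1/2}$ w.o.p. Both bounds are $O(n^{-\epsilon})$. ∎

**Proof of Propositions 1 and 2.** Put $T_0(g)=\|\mathbf C(g-\Pi g)\|_K$, where $\Pi=0$ except for the Lack-of-fit Test. Then $T_0$ is Lipschitz, and $T_0(\mathbf U_n)$ is the largest absolute value among $O(K)$ centred Gaussian variables.

One of these variables has variance at least $c\ell^{-12}$. If $\Pi=0$, take $t=1$. Otherwise take the grid point $t$ nearest to $1/(2d+2)$. In $(g-\Pi g)(t)$, the increments of $g$ on $(0,t)$ share one weight and those on $(t,1/(d+1))$ share another. The two weights differ by one. Hence a fixed fraction of the cells have weight at least $1/2$ in absolute value, and Theorem 1(i) gives the claim.

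Let $\delta=Cn^{-\epsilon}$. The variables with standard deviation below $\sqrt\delta$ are all at most $\ell\sqrt\delta$ in absolute value w.o.p. By the preceding paragraph, $P\{T_0(\mathbf U_n)\le\ell\sqrt\delta\}\le C\ell^7\sqrt\delta$. Nazarov's inequality, applied to the remaining variables and their negatives, gives
$$
\sup_xP\{|T_0(\mathbf U_n)-x|\le\delta\}\le C\ell^7\sqrt\delta .
$$

By Theorems 1 and 3, the distribution function of $T_0(\hat\Lambda-\Lambda)$ is therefore uniformly within $O(n^{-\epsilon})$ of that of $T_0(\sigma_n\mathbf U_n)$. The same holds w.o.p. for the conditional distribution function of $T^*$. So w.o.p. $\hat q$ lies between the quantiles of $T_0(\sigma_n\mathbf U_n)$ at levels $1-\alpha\pm Cn^{-\epsilon}$. It follows that
$$
P\{T_0(\hat\Lambda-\Lambda)>\hat q\}=\alpha+O(n^{-\epsilon}).
$$
Under the null hypothesis, $T(\hat\Lambda)=T_0(\hat\Lambda-\Lambda)$ for the first two tests, and $T(\hat\Lambda)\le T_0(\hat\Lambda-\Lambda)$ for the third. This proves Proposition 1.

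Finally, $\hat q$ and $\|\hat\Lambda-\Lambda\|$ are at most $C\ell^2\sigma_n$ w.o.p., and $T$ is Lipschitz. This proves Proposition 2. ∎

### B.4 Lower bounds

**Proof of Theorem 2.** (i) Start from the given i.i.d. model and drop the index $i$. Let $w=n^{-1/(6-2H)}$ and $\eta=c_1w^2$, where $c_1$ is a small constant. Let $x_{(1)}$ be the first coordinate of $x$. Keep the law of $(x,v)$, and replace the conditional density $f$ by
$$
\tilde f=f+\eta\,\iota\,x_{(1)}\varphi,
$$
with $\varphi$ from Lemma 4.

On the support of $\varphi$ we have $\iota\le Cf$. Hence
$$
|\tilde f-f|+|\tilde f'-f'|\le Cw^{3/2-H}f=o(1)f .
$$
So $\tilde f$ is a density and meets the conditions on $f_i$ and $\zeta_i$ in (A2) with a larger constant. The conditional risk becomes $Q+\eta\iota x_{(1)}g$. Its first three derivatives remain bounded, because $\eta w^{-2}=c_1$.

The unconditional risk becomes $\mathcal M+\eta G$, where $G(\theta)=E\{\iota x_{(1)}g(x^\top\theta)\}$. By Lemma 4 and (A5),
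$$
|G|+|\nabla G|\le C,\qquad |\nabla^2G|\le C/w,\qquad |\nabla G(0)|\ge c .
$$
Thus $\eta G$ and its first two derivatives tend to zero uniformly. The new risk is therefore strongly convex on a fixed ball about zero. By (A4), outside this ball it exceeds its value at zero by a fixed amount. It has a unique minimizer $\theta_1$, with $|\theta_1|\asymp\eta$, and it satisfies the growth condition of (A4) about $\theta_1$.

The new law thus follows model (1) with $\beta\equiv\theta_1$ and errors $e-x^\top\theta_1$. Since $\tilde f$ is Lipschitz, this small shift preserves (A5). Both laws belong to $\mathcal P(C_1)$ for some $C_1$.

The chi-square divergence between the two laws for one observation is at most $C\eta^2w^{2-2H}=Cc_1^2/n$. For small $c_1$, the total variation distance between the two samples is at most $1/2$. The two values of $\Lambda(1)$ are $|\theta_1|\asymp n^{-1/(3-H)}$ apart. Under one of the two laws, any estimator therefore errs by at least $|\theta_1|/2$ with probability at least $1/4$.

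(ii) Let $\mathcal B$ be the largest bias of $\hat\beta_1$ over the i.i.d. models in $\mathcal P(C_1)$ with constant $\beta$. In these models $\hat\Lambda(1)$ has the same bias as $\hat\beta_1$.

For $A\ge1$, average $K'=\lceil Ar^{-2}\rceil$ independent copies of $\hat\beta_1$. By Theorem 5(i), the mean absolute error is at most $\mathcal B+C\ell r^2A^{-1/2}$. Part (i), with sample size $mK'\asymp Ar^{-(6-2H)}$, gives
$$
\mathcal B+C\ell r^2A^{-1/2}\ge c\,r^2A^{-1/(3-H)} .
$$
Since $H<1$, we have $1/(3-H)<1/2$. Taking $A$ to be a large power of $\ell$ yields $\mathcal B\ge\ell^{-C}r^2$.

The standard deviation of $\hat\Lambda(1)$ is at most $C\ell\sigma_n$. When $\kappa>\kappa^*$, the ratio $r^2/\sigma_n=r\sqrt K$ grows as a power of $n$. ∎
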